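# Limiting Stationarity in Derivative-Free Bilevel Optimization with Random Directions: An Almost Sure Counterexample and a Sharp Decay Exponent for the Lower-Level Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linesearch method DFN-LLA of Cesaroni, Liuzzi and Lucidi has Clarke–Jahn stationary limit points when the lower-level tolerance tends to zero and the directions are suitably dense. We show that this cannot be strengthened to limiting (Mordukhovich) stationarity. We take independent uniform directions and choose each new iterate among the trial points of the linesearch. For every dimension $n\ge2$ and all values of the algorithm's parameters, we construct a problem with a linear upper-level objective and a Euclidean projection at the lower level. Its only limiting stationary point is the global minimizer, yet from every other starting point the method almost surely converges elsewhere. We then keep the tolerance above a floor proportional to $k^{-q}$ at iteration $k$. If the best trial point is retained, limiting stationarity holds almost surely on all Lipschitz problems exactly when $q\le3$. For a constant floor $\bar\zeta$ and any $\omega<1$, a fixed problem of this kind needs $\Omega(\bar\zeta^{-\omega/3})$ iterations to halve its objective, with high probability from an open set of starting points.

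**Key words.** Bilevel Optimization, Derivative-Free Methods, Limiting Stationarity, Lower Bounds

**MSC codes.** 90C26, 90C56, 49J52

## 1. Introduction

We study bilevel problems of the form

$$\min_{x\in X}\ \bar F(x):=F(x,y(x)),\qquad y(x)\in\arg\min_{z\in\mathcal Z}f(x,z),\tag{1}$$

where $X\subset\mathbb R^n$ is a compact box with nonempty interior. The leader has no derivatives and can compute the response $y(x)$ only up to a tolerance $\zeta$.

In [7], direct search is analyzed for bilevel problems with a fixed tolerance, and [15] extends the analysis to polytopes. In [4], the linesearch of [9] is combined with a tolerance that decreases with the stepsize, down to a floor $\bar\zeta\ge0$. Two results are proved there for the resulting method, DFN-LLA, on problem (1).

- If $\bar\zeta=0$, the limit of any subsequence whose directions are dense in the unit sphere is Clarke–Jahn stationary [4, Theorem 1].
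- If $\bar\zeta>0$ and the directions are dense, the iterates stop within $O(\bar\zeta^{1/3})$ of an $O(\bar\zeta^{1/3})$-approximate Clarke stationary point [4, Theorem 2].

For a related extrapolation method with random directions, almost sure Clarke stationarity is proved in [14].

A Clarke stationary point can lie in a region where the objective has slope bounded away from zero. Limiting stationarity excludes such points. The proof of [4, Theorem 2] already points to this stronger notion, since it produces a local minimizer of a small quadratic perturbation of $\bar F$. One would expect the exact case $\bar\zeta=0$ to be at least as good. We show that it is not.

Several negative results are related. In [1], examples show that the convergence theory of pattern search with finitely many directions is tight. In [13], probabilistic direct search, which does not extrapolate, is shown to fail with positive probability when its poll sets are too poor. In [12], Clarke stationary points that are not limiting stationary are exhibited on a nonsmooth Rosenbrock function, and [6] constructs Lipschitz functions with pathological subgradient dynamics. On the positive side, a covering step yields local minimizers [2], and a random exploration step yields directional stationarity [11]. Both devices keep sampling at distances that do not shrink with the stepsize.

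Our example differs in that the method satisfies its convergence theorem, the objective is fixed before the directions are drawn, and failure has probability one from every nonoptimal start. We know of no earlier example of this kind.

Section 2 describes the method with a variable floor and proves the positive results. Section 3 constructs the problem and analyzes the method on it. Section 4 derives the lower bounds, and Section 5 lists what remains open.

### 1.1. Contributions

All results use independent uniform directions, and each new iterate is a trial point of the linesearch. The examples exist for every $n\ge2$ and depend on the parameters of the algorithm.

- **The exact case.** We construct a problem whose only limiting stationary point is its minimizer. With $\bar\zeta=0$, DFN-LLA almost surely converges to a different point from every nonoptimal start (Theorem 2). With any small $\bar\zeta>0$, it almost surely stops within $(\sigma\bar\zeta)^{1/3}$ of the minimizer, where $\sigma$ is a parameter of the method (Theorem 4).
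- **The admissible decay of the tolerance.** Let the floor be a sequence $\bar\zeta_k\downarrow0$. If $\sum\bar\zeta_k^{1/3}=\infty$ and the best trial point is retained, then almost surely every limit point is limiting stationary (Theorem 1). If $\sum\bar\zeta_k^{\omega/3}<\infty$ for some $\omega<1$, this fails on some problem with probability as close to one as desired (Theorem 3). The critical decay is therefore $k^{-3}$.
- **The cost of a constant floor.** For each $\omega<1$, a single problem needs $\Omega(\bar\zeta^{-\omega/3})$ iterations to halve its objective, with high probability from an open set of starts. When the best trial point is retained, $O(\bar\zeta^{-1/3})$ expected iterations suffice on it (Theorem 4).

### 1.2. Assumptions

The first two assumptions are those of [4], with measurability added.

**Assumption 1.** A Borel map $\tilde y$ is available with $\|\tilde y(x,\zeta)-y(x)\|\le\zeta$ for all $x\in X$ and $\zeta>0$.

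**Assumption 2.** The function $F$ is $L_F$-Lipschitz in $y$, and $\bar F$ is $L$-Lipschitz on $X$.

**Assumption 3.** The directions $d_0,d_1,\dots$ are independent and uniform on the unit sphere.

These assumptions hold throughout. The function $P(x,\zeta)=F(x,\tilde y(x,\zeta))$ satisfies $|P(x,\zeta)-\bar F(x)|\le L_F\zeta$. Our lower bounds hold for every oracle $\tilde y$, including the exact one.

### 1.3. Notations and definitions

We write $[x]$ for the projection onto $X$ and $B_\varrho(x)$ for a closed Euclidean ball. The history $\mathcal F_k$ is generated by $d_0,\dots,d_{k-1}$. A probability asserted at a stopping time $\tau$ is conditional on $\mathcal F_\tau$.

**Definition 1.** The *slope* of $\bar F$ at $x\in X$ is

$$|\nabla\bar F|(x)=\limsup_{X\ni u\to x}\frac{\max\{0,\bar F(x)-\bar F(u)\}}{\|u-x\|}.$$

A point $\bar x\in X$ is *limiting stationary* if $|\nabla\bar F|(x^i)\to0$ for some sequence $x^i\to\bar x$ in $X$.

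Equivalently, zero belongs to the limiting subdifferential at $\bar x$ of $\bar F$ plus the indicator function of $X$ [8].

We use the conditional Borel–Cantelli lemma in the following form [10]. If the $Y_k\ge0$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, then almost surely $\sum Y_k<\infty$ if and only if $\sum\mathbb E[Y_k\mid\mathcal F_k]<\infty$.

## 2. Upper-Level Linesearch with a Tolerance Floor

### 2.1. The method

Fix $\theta,\delta,\sigma\in(0,1)$, $\gamma>0$, $\zeta_0>0$ and $\tilde\alpha_0\ge\zeta_0^{1/3}$. A *floor* is a deterministic nonincreasing sequence $\bar\zeta_k\in[0,\zeta_0]$. We put

$$a_k=(\sigma\bar\zeta_k)^{1/3}.$$

At iteration $k$, a trial $(\alpha,d)$ *passes* if $P([x_k+\alpha d],\zeta_k)\le P(x_k,\zeta_k)-\gamma\alpha^2$.

> **Algorithm DFN-LLA, iteration $k$.**
>
> 1. Test $(\tilde\alpha_k,d_k)$ and, if it does not pass, $(\tilde\alpha_k,-d_k)$.
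> 2. *Failure.* If neither passes, set $\alpha_k=0$, $x_{k+1}=x_k$ and $\tilde\alpha_{k+1}=\max\{a_{k+1},\theta\tilde\alpha_k\}$. If $\tilde\alpha_{k+1}^3<\zeta_k$, set $\zeta_{k+1}=\max\{\bar\zeta_{k+1},\min\{\theta\zeta_k,\tilde\alpha_{k+1}^3\}\}$. Otherwise set $\zeta_{k+1}=\zeta_k$.
> 3. *Success.* Otherwise let $\tilde d_k$ be the direction that passed. Test the steps $\delta^{-i}\tilde\alpha_k$, $i=1,2,\dots$, along $\tilde d_k$ until one does not pass, and let $\alpha_k$ be the last step that passed. Set $\tilde x_k=[x_k+\alpha_k\tilde d_k]$, $\tilde\alpha_{k+1}=\alpha_k$ and $\zeta_{k+1}=\zeta_k$. Among the trial points that passed, choose $x_{k+1}$ with $P(x_{k+1},\zeta_k)\le P(\tilde x_k,\zeta_k)$.

The choice in Step 3 may follow any measurable rule. One option is $x_{k+1}=\tilde x_k$. Another is the *best-point rule*, which minimizes $P(\cdot,\zeta_k)$ over the trial points that passed and needs no extra evaluation.

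For a constant floor $\bar\zeta$, this is the method of [4] without its optional external search, and $a_k=\alpha_{\min}:=(\sigma\bar\zeta)^{1/3}$. The next proposition adapts [4, Propositions 2–4] to variable floors.

**Proposition 1.**

(i) We have $a_k\le\tilde\alpha_k$ and $\bar\zeta_k\le\zeta_k\le\tilde\alpha_k^3/\sigma$. The sequence $\zeta_k$ is nonincreasing, and a failure does not increase $\tilde\alpha_k$.

(ii) If $4L_F\zeta_k^{1/3}\le\gamma\sigma^{2/3}$, then $2L_F\zeta_k\le\gamma\tilde\alpha_k^2/2$ and $\bar F(x_{k+1})\le\bar F(x_k)-\gamma\alpha_k^2/2$.

(iii) If $\bar\zeta_k\to0$, then $\zeta_k$, $\alpha_k$ and $\tilde\alpha_k$ tend to zero, and $\bar F(x_k)$ is eventually nonincreasing.

**Proof.** Part (i) follows by induction from the updates.

For (ii), part (i) gives $\zeta_k\le\zeta_k^{1/3}\sigma^{-2/3}\tilde\alpha_k^2$. A success has $\alpha_k\ge\tilde\alpha_k$ and $\bar F(x_{k+1})\le\bar F(x_k)-\gamma\alpha_k^2+2L_F\zeta_k$.

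For (iii), suppose that $\zeta_k\downarrow\hat\zeta>0$. Once $\bar\zeta_k\le\theta\hat\zeta$, each change multiplies the tolerance by at most $\theta$, so eventually $\zeta_k=\hat\zeta$. Since $\tilde\alpha_k^3\ge\sigma\hat\zeta$ and $P(\cdot,\hat\zeta)$ is bounded, there are finitely many successes. The remaining failures force $\tilde\alpha_k\to0$, a contradiction.

Thus $\zeta_k\to0$ and (ii) eventually applies, so $\alpha_k\to0$. Finally, $\tilde\alpha_{k+1}\le\max\{\alpha_k,a_{k+1},\theta\tilde\alpha_k\}$ gives $\tilde\alpha_k\to0$. $\square$

### 2.2. Convergence analysis for slowly vanishing floors

The arguments in this subsection use standard tools. They provide the upper bounds against which the example is measured.

**Lemma 1.** For each $c>0$ there are $p_*,\alpha_*>0$, independent of the floor, with the following property. Suppose that $\tilde\alpha_k\le\alpha_*$ and that the slope exceeds $c$ on $X\cap B_{\tilde\alpha_k}(x_k)$. Then, with probability at least $p_*$, iteration $k$ succeeds and, under the best-point rule,

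$$\bar F(x_{k+1})\le\bar F(x_k)-c\tilde\alpha_k/4.\tag{2}$$

**Proof.** Let $u$ minimize $\bar F(\cdot)+c\|\cdot-x_k\|$ over $X\cap B_{\tilde\alpha_k}(x_k)$. If $\|u-x_k\|<\tilde\alpha_k$, the slope at $u$ would be at most $c$. Hence $\|u-x_k\|=\tilde\alpha_k$ and $\bar F(u)\le\bar F(x_k)-c\tilde\alpha_k$.

With a fixed probability $p_*>0$, the direction $d_k$ lies within $c/(2L)$ of $(u-x_k)/\tilde\alpha_k$. In that case $\bar F([x_k+\tilde\alpha_kd_k])\le\bar F(x_k)-c\tilde\alpha_k/2$.

Choose $\alpha_*$ with $\gamma\alpha_*+2L_F\alpha_*^2/\sigma\le c/4$. Then the first trial passes. The best-point rule loses at most $2L_F\zeta_k\le c\tilde\alpha_k/4$ relative to that trial, which gives (2). $\square$

**Theorem 1.** Suppose that $\bar\zeta_k\to0$, that $\sum_k\bar\zeta_k^{1/3}=\infty$, and that the best-point rule is used. Then almost surely every limit point of $\{x_k\}$ is limiting stationary.

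**Proof.** Take rational $c,\varrho>0$ and a rational point $z$ such that the slope exceeds $c$ on $X\cap B_{2\varrho}(z)$. Let $G_k$ be the event that $x_k\in B_\varrho(z)$, $\tilde\alpha_k\le\min\{\alpha_*,\varrho\}$ and (2) holds.

Since $\bar F(x_k)$ is bounded and eventually nonincreasing, $\sum\tilde\alpha_k\mathbf 1_{G_k}<\infty$. By Lemma 1, conditional Borel–Cantelli and $\tilde\alpha_k\to0$, almost surely

$$\sum_k\tilde\alpha_k\mathbf 1\{x_k\in B_\varrho(z)\}<\infty.\tag{3}$$

We have $\|x_{k+1}-x_k\|\le\tilde\alpha_{k+1}\to0$. Thus (3) allows only finitely many passages from $B_{\varrho/2}(z)$ to the outside of $B_\varrho(z)$.

If $B_{\varrho/2}(z)$ were visited infinitely often, the iterates would eventually stay in $B_\varrho(z)$. Then (3) would contradict $\sum\tilde\alpha_k\ge\sum a_k=\infty$. Every point that is not limiting stationary is interior to one of these countably many balls $B_{\varrho/2}(z)$, so it is not a limit point. $\square$

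**Proposition 2.** Use a constant floor $\bar\zeta>0$ and the best-point rule, and let $4L_F\zeta_0^{1/3}\le\gamma\sigma^{2/3}$. Suppose that $v'<v$ and that the slope exceeds $c>0$ wherever $\bar F\ge v'$. Then the expected number of iterations until $\bar F(x_k)\le v$ is $O(\bar\zeta^{-1/3})$ as $\bar\zeta\downarrow0$.

**Proof.** Decrease $\alpha_*$ so that $L\alpha_*\le v-v'$, and let $\alpha_{\min}\le\alpha_*$. By Proposition 1(ii), $\bar F(x_k)$ is nonincreasing, the stepsizes are bounded, and boundedly many successes have $\alpha_k>\alpha_*$. Hence the number of iterations with $\tilde\alpha_k>\alpha_*$ is bounded independently of $\bar\zeta$. By Lemma 1, every other iteration with $\bar F(x_k)>v$ lowers $\bar F$ by at least $p_*c\alpha_{\min}/4$ in expectation. $\square$

## 3. A Bilevel Problem with a Winding Valley

Our objective decreases slowly along a curve and rises steeply away from it. Near the curve, extrapolation can lengthen the step only if three collinear points all lie close to the curve. A wave in the curve prevents this at the scale of the wave. To keep the curve Lipschitz, we place the finer waves only on the flat parts of coarser ones.

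### 3.1. Construction

Fix $n\ge2$, the parameters of the algorithm, numbers $\omega,\eta\in(0,1)$, and $S>0$. The construction does not depend on the floor, the oracle or the rule in Step 3. Put

$$\beta=\delta(1-\delta)/100,\qquad m=\lceil16/\delta^2\rceil+1.$$

Let $\psi$ be the $m$-periodic function given by

$$\psi(u)=0\ \text{ on }[0,1],\qquad\psi(u)=\beta\sin^2\frac{\pi(u-1)}{m-1}\ \text{ on }[1,m].$$

Then $0\le\psi\le\beta$ and $|\psi'|\le\beta/2$, and $\psi'$ is $1$-Lipschitz. For a function $\varphi$ and $v>0$, define

$$\Delta_\varphi(u,v)=(1-\delta)\varphi(u)-\varphi(u-v)+\delta\varphi(u-v/\delta).$$

This vanishes when $\varphi$ is affine. It is nonzero when $\varphi$ is convex or concave, and not affine, on $[u-v/\delta,u]$.

**Lemma 2.** There is $r\in(0,1/2]$, depending only on $\delta$, with the following property. For each $u_0\in\mathbb R$ there is $\rho\in[8r/\delta,4/\delta]$ such that

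$$|\Delta_\psi(u,v)|\ge r\quad\text{whenever }|u-u_0|\le r\text{ and }v\in[\delta\rho/2,\rho].$$

**Proof.** For each $u\in(0,m]$ we find $\rho_u\le4/\delta$ such that $\Delta_\psi(u,\cdot)$ has no zero on $[\delta\rho_u/2,\rho_u]$.

If $u\in(1,m]$, then $\psi$ is strictly convex or strictly concave just to the left of $u$, so any small $\rho_u$ works.

If $u\in(0,1]$, take $\rho_u=4/\delta$. For $v\in[2,4/\delta]$, the interval $[u-v/\delta,u]$ contains negative points and lies in $[-(m-1)/4,1]$. Thus $\psi$ is convex and not affine on it.

By continuity, $|\Delta_\psi|$ has a positive lower bound on a neighborhood of $u$ times $[\delta\rho_u/2,\rho_u]$. Finitely many of these neighborhoods cover $\mathbb R/m\mathbb Z$. Take $r$ smaller than their lower bounds, half a Lebesgue number of the cover, and the numbers $\delta\rho_u/8$. $\square$

Choose an integer $M$ so large that $N=12mM$ satisfies

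$$N\ge2m^2/r,\qquad N^\omega\le M.\tag{4}$$

Put $\ell_j=N^{-j}$ and $\psi_j(t)=\ell_j\psi(t/\ell_j)$. The only *cell* of level $0$ is $[0,1]$. The *children* of a cell $[z,z+\ell_j]$ of level $j$ are the following cells of level $j+1$:

$$[z+im\ell_{j+1},\ z+(im+1)\ell_{j+1}],\qquad0\le i<12M.$$

Let $E_j$ be the union of the cells of level $j$, and let $E_{-1}=E_0$. Then $\psi_j$ vanishes on $E_j$, and at the endpoints of all cells of level less than $j$. Define

$$\phi(t)=\sum_{j\ge1}\psi_j(|t|)\,\mathbf 1_{E_{j-2}}(|t|).$$

We also set

$$K=N^2/\beta,\qquad\varepsilon=\min\{\eta/2,\ 1/(8M^2)\},\qquad\varepsilon'=\varepsilon r/(2N^2).$$

Let $\kappa\in(0,\beta]$ satisfy $4m\kappa<r$. Lemma 8 and Proposition 3 will require $\kappa$ to be small in terms of $n,\theta,\delta,K,\varepsilon'$ only, and we fix it accordingly.

Write $x=(t,s)\in\mathbb R\times\mathbb R^{n-1}$, and let $e$ be the first coordinate vector of $\mathbb R^{n-1}$. Define

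$$w(x)=\|s-\phi(t)e\|,\qquad g(x)=w(x)+\kappa|t|.$$

We call $w(x)$ the *height* of $x$, and $\{w=0\}$ the *bottom* of the valley.

**Lemma 3.**

(i) The function $\phi$ is $\beta$-Lipschitz. On a cell of level $j$, we have $0\le\phi-\psi_{j+1}-\psi_{j+2}\le\ell_{j+3}$.

(ii) The function $g$ is $2$-Lipschitz, and $g(x)\ge\kappa\|x\|/2$. Its slope relative to $[-5,5]^n$ exceeds $\kappa/2$ at every $x\ne0$.

**Proof.** Each term of $\phi$ is continuous. On a cell of level $j$, the terms of index at most $j$ vanish, and those of index at least $j+3$ sum to at most $2\beta\ell_{j+3}$. On $E_j\setminus E_{j+1}$, only the terms $j+1$ and $j+2$ can be nonzero. So each partial sum is continuous and piecewise smooth, with derivative at most $\beta$ in absolute value. This proves (i).

The Lipschitz bound on $g$ follows. Since $\phi(0)=0$, we have $\|x\|\le w(x)+2|t|\le2g(x)/\kappa$. If $w(x)>0$, moving $s$ toward $\phi(t)e$ shows that the slope is at least $1$. If $w(x)=0$ and $t\ne0$, moving along the bottom toward the origin gives slope at least $\kappa/\sqrt{1+\beta^2}$. $\square$

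Thus $g$ is a norm composed with a bi-Lipschitz change of variables, and the origin is its only limiting stationary point.

We next realize it as a reduced objective. The wide range of reduced objectives in bilevel programming is studied in [3], and irregular convex projections are constructed in [16]. The following elementary statement suffices here.

**Lemma 4.** Let $\bar F$ be $L$-Lipschitz on $X$, with $L>0$, and let $L_F>0$. There are $b>0$ and a compact convex set $\mathcal Z\subset\mathbb R^{n+2}$ such that $\bar F$ is the reduced objective of (1) with

$$F(x,y)=L_F\,y_{n+1},\qquad f(x,z)=\|z-(2bx,0,0)\|^2.$$

**Proof.** Put $G=\bar F/L_F$, $b=2L/L_F$ and $H(x)=(C+b^2\|x\|^2-G(x)^2)^{1/2}$. For a large constant $C$, the function $H$ is real and $b/2$-Lipschitz on $X$, as is $G$.

Let $y(x)=(bx,G(x),H(x))$, $\xi(x)=(2bx,0,0)$ and $\mathcal Z=\operatorname{conv}y(X)$. Expanding the squares gives

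$$\|\xi(x)-y(x')\|^2-\|\xi(x)-y(x)\|^2=2b^2\|x-x'\|^2\ge\|y(x')-y(x)\|^2.$$

Equivalently, $\langle\xi(x)-y(x),\,y(x')-y(x)\rangle\le0$ for all $x'\in X$. Hence $y(x)$ is the projection of $\xi(x)$ onto $\mathcal Z$. $\square$

Finally, put

$$\mu=\frac{\kappa}{2KN^2},\qquad R=\max\Big\{N^3\tilde\alpha_0,\frac{S^{1/\omega}}{\mu}\Big\},\qquad A=\frac{48\gamma R^2}{\kappa},\qquad L_F=\frac{\gamma\sigma^{2/3}}{4\zeta_0^{1/3}}.$$

**Definition 2.** The *valley problem* with data $(\omega,\eta,S)$ is the problem given by Lemma 4 for $X=[-5R,5R]^n$, $\bar F(x)=A\,g(x/R)$ and this value of $L_F$.

In the rest of this section, points and stepsizes, including $a_k$, are measured in units of $R$. We write $x_k=(t_k,s_k)$ and $w_k=w(x_k)$.

**Lemma 5.** Let $\alpha\ge\tilde\alpha_k$, $\|d\|=1$ and $u=[x_k+\alpha d]$.

(a) If $(\alpha,d)$ passes, then $g(u)\le g(x_k)$. In particular, $g(x_k)$ is nonincreasing.

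(b) If $\alpha\le8$ and $g(u)\le g(x_k)-\kappa\alpha/4$, then $(\alpha,d)$ passes.

(c) Suppose that $g(x_k)\le2\kappa$. Then (a) and (b) hold with $u=x_k+\alpha d$ and without the restriction $\alpha\le8$. A passing trial is unaffected by the projection and has $\alpha\le4g(x_k)/\kappa$. A success satisfies $g(x_{k+1})\le g(\tilde x_k)+\kappa\alpha_k$.

**Proof.** By Proposition 1(ii), $2L_F\zeta_k\le\gamma R^2\alpha^2/2$. This gives (a). In (b), $\bar F$ decreases by at least $12\gamma R^2\alpha\ge3\gamma R^2\alpha^2/2$, which suffices to pass.

For (c), the set $\{g\le g(x_k)\}$ lies in the ball of radius $2g(x_k)/\kappa\le4$ about the origin. This ball is interior to the box, whereas any point changed by the projection lands on the boundary. Finally, $g(x_{k+1})-g(\tilde x_k)\le2L_F\zeta_k/A\le\kappa\alpha_k^2/96$, and $\alpha_k\le8$. $\square$

In Sections 3.2 and 3.3 we consider only times at which $g(x_k)\le2\kappa$.

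### 3.2. Descent to the bottom

We first show that steps much longer than the height rarely pass.

**Lemma 6.** There is $C_0=C_0(n)$ such that, for every $\mathcal F_k$-measurable $\alpha\ge\tilde\alpha_k$, the probability that $(\alpha,d_k)$ or $(\alpha,-d_k)$ passes is at most $C_0(w_k/\alpha+\kappa)$.

**Proof.** Put $\xi=2w_k/\alpha+\kappa$. We may assume that $\xi\le1/4$. If $d=(d^t,d^s)$ passes, then $w(x_k+\alpha d)\le w_k+\kappa\alpha$. Consequently

$$\|d^s-\varphi(d^t)e\|\le\xi,\qquad\text{where }\varphi(u)=\frac{\phi(t_k+\alpha u)-\phi(t_k)}{\alpha}.$$

The function $\varphi$ is $\beta$-Lipschitz and vanishes at zero, so $\|d^s\|\le1/2$. Two such unit vectors $d,\hat d$ whose first coordinates have the same sign therefore satisfy

$$|d^t-\hat d^t|\le\|d^s-\hat d^s\|\le2\xi+\beta|d^t-\hat d^t|.$$

Thus $\|d-\hat d\|\le6\xi$. The passing directions lie in two caps of radius $6\xi$, whose measure is $O(\xi)$. $\square$

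Put $\lambda=(1+\delta)/2$. We call iteration $k$ a *contraction* if it succeeds and

$$w_{k+1}\le\lambda w_k,\qquad|t_{k+1}|\ge|t_k|+\frac{1-\delta}{8}w_k,\qquad\tilde\alpha_{k+1}\le\frac{6w_k}{\delta}.\tag{5}$$

Let $p_0>0$ be the measure of a spherical cap of Euclidean radius $\beta$.

**Lemma 7.** Let $w_k>0$. If $\tilde\alpha_k>3w_k$, the iteration fails with probability at least $p_0$. If $\tilde\alpha_k\le3w_k$, it is a contraction with probability at least $p_0$.

**Proof.** Write $w=w_k$. Let $\nu=(0,(\phi(t_k)e-s_k)/w)$ be the unit vector pointing to the bottom. Let $e_0=(\pm1,0)$ have the sign of $t_k$, with either sign if $t_k=0$. For $c\in(0,1]$, every unit vector $d$ within $\beta$ of $c\nu+\sqrt{1-c^2}\,e_0$ satisfies

$$\big|\,g(x_k+\alpha d)-g(x_k)-(|w-c\alpha|-w)\,\big|\le3\beta|\alpha|\qquad(\alpha\in\mathbb R).\tag{6}$$

If $\tilde\alpha_k>3w$, take $c=1$. For $\alpha=\pm\tilde\alpha_k$ we have $|w-\alpha|-w>\tilde\alpha_k/3$, so neither trial passes.

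If $\tilde\alpha_k\le3w$, let $\alpha^*$ be the first of the steps $\delta^{-i}\tilde\alpha_k$ that is at least $3(1+\delta)w$. Then $\alpha^*\le6w/\delta$. Take $c=(1+\delta)w/\alpha^*\le1/3$. For $0<\alpha\le\alpha^*$, concavity gives

$$w-|w-c\alpha|\ge(1-\delta)w\,\alpha/\alpha^*\ge16\beta\alpha.$$

By (6) and Lemma 5, all steps of the linesearch up to $\alpha^*$ pass. At $\alpha=\alpha^*/\delta$ we have $|w-c\alpha|-w=(1-\delta)w/\delta>3\beta\alpha$, so that step does not pass. Hence $\alpha_k=\alpha^*$, and

$$g(x_{k+1})\le g(x_k)-(1-\delta)w+4\beta\alpha^*\le g(x_k)-(1-\delta)w/2.$$

Since $g$ is $2$-Lipschitz, the iterate moves by at least $(1-\delta)w/4$. As $\langle d,e_0\rangle\ge1/2$, this gives the second inequality in (5). The first then follows from $w_{k+1}=g(x_{k+1})-\kappa|t_{k+1}|$. $\square$

Put $T_0=\lceil2\log(1/\kappa)/\log(1/\theta)\rceil$.

**Lemma 8.** There is $p_1=p_1(n,\theta,\delta)>0$ such that the following holds for all small $\kappa$. If $w_\tau>0$, $a_\tau\le w_\tau$ and $\tilde\alpha_\tau\le w_\tau/\kappa^2$, then with probability at least $p_1$ the method makes at most $T_0$ failures and then a contraction.

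**Proof.** At most $T_0$ consecutive failures bring the tentative step to $3w_\tau$ or below. Number these iterations backward from the last, by $i=0,1,\dots$. The one numbered $i$ has step greater than $3w_\tau\theta^{-i}$. By Lemmas 6 and 7, it fails with probability at least $\max\{p_0,\,1-C_0(\theta^i+\kappa)\}$.

Choose $i_0$ with $C_0\theta^{i_0}/(1-\theta)\le1/4$, and let $\kappa$ be so small that $C_0\kappa T_0\le1/4$. All these iterations then fail with probability at least $p_0^{i_0}/2$. By Lemma 7, we may take $p_1=p_0^{i_0+1}/2$. $\square$

The next proposition says that, for small $\kappa$, the method descends by a large factor while hardly moving along the valley.

**Proposition 3.** For all small $\kappa$ there is an integer $T_1\ge1$ with the following property. Let $h>0$ be $\mathcal F_\tau$-measurable, and suppose that

$$w_\tau\le K\kappa h,\qquad\tilde\alpha_\tau\le Kh,\qquad a_\tau\le\kappa h/(2K).$$

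Then, with probability at least $1-\varepsilon'$, the next $T_1$ iterations have total length at most $h/(2K)$, and

$$w_{\tau+T_1}\le\kappa h/K,\qquad\tilde\alpha_{\tau+T_1}\le h/K.$$

**Proof.** Choose integers $b$ and $B$, independent of $\kappa$, with $2K\lambda^b\le1/(2K)$ and $(1-p_1^b)^B\le\varepsilon'/2$. Put $T_1=Bb(T_0+1)$, which has order $\log(1/\kappa)$. For small $\kappa$,

$$T_1\sqrt\kappa\le\frac1{2K},\qquad3C_0KT_1\sqrt\kappa\le\frac{\varepsilon'}2,\qquad\kappa\le\frac1{2K^2},\qquad\theta^{T_1}\le\frac1{K^2}.$$

Call one of the $T_1$ iterations *long* if $\alpha_k>\sqrt\kappa\,h$. Before the first long iteration, the total length is at most $h/(2K)$. Since $g(x_k)$ is nonincreasing, the height during this period never exceeds an earlier value by more than $\kappa h/(2K)$. In particular, $w_k\le2K\kappa h$. Also $\tilde\alpha_k\le Kh$.

A long iteration requires that the first of the steps $\delta^{-i}\tilde\alpha_k$, $i\ge0$, exceeding $\sqrt\kappa\,h$ pass along $d_k$ or $-d_k$. By Lemma 6, this has probability at most $3C_0K\sqrt\kappa$. Hence a long iteration occurs with probability at most $\varepsilon'/2$.

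Divide the $T_1$ iterations into $B$ equal blocks. Suppose that, at the start of a block, no iteration has been long and the height has always exceeded $\kappa h/(2K)$. Then Lemma 8 applies. By (5), it applies again after each contraction, as long as the height exceeds $\kappa h/(2K)$. So the height drops to $\kappa h/(2K)$ or below within the block with probability at least $p_1^b$.

Therefore, with probability at least $1-\varepsilon'$, no iteration is long and this drop occurs. The final height is then at most $\kappa h/K$. The final tentative step is at most $\max\{\theta^{T_1}Kh,\sqrt\kappa\,h,a_\tau\}\le h/K$. $\square$

### 3.3. Motion along the bottom

We say that the method is *$j$-settled* at time $k$ if

$$w_k\le\kappa\ell_{j+3},\qquad\tilde\alpha_k\le\ell_{j+3}.$$

The following lemma bounds the effect of extrapolation for every choice of directions.

**Lemma 9.** Let $I$ be a cell of level $j$, and put $h=\ell_{j+2}$. Suppose that the method is $j$-settled at time $\tau$ and that $[t_\tau-mh,t_\tau+h]\subset I$. Let $\tau'$ be the first later time with $t_{\tau'}<t_\tau-rh$. If $\tau'<\infty$, then

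$$t_{\tau'}\ge t_\tau-mh/2,\qquad w_{\tau'}\le m\kappa h,\qquad\tilde\alpha_{\tau'}\le mh.$$

**Proof.** Take $\rho$ from Lemma 2 for $u_0=t_\tau/h$, and note that $\rho/\delta\le m/4$. Every later iterate or passing trial point $x=(t,s)$ satisfies

$$w(x)+\kappa|t|\le g(x_\tau)\le\kappa(t_\tau+rh).\tag{7}$$

Hence $|t_k-t_\tau|\le rh$ for $\tau\le k<\tau'$. Moreover, any such point with $t\ge t_\tau-mh/2$ has height at most $m\kappa h$.

It suffices to prove that $\tilde\alpha_k\le\rho h$ for $\tau\le k\le\tau'$. This holds at $\tau$ and is preserved by failures. Suppose that $k<\tau'$ and $\tilde\alpha_k\le\rho h<\alpha_k$. Then, for some $\alpha\in(\delta\rho h,\rho h]$, both $\alpha$ and $\alpha/\delta$ pass along $d=\tilde d_k$. The three points

$$x_k,\qquad x_k+\alpha d,\qquad x_k+(\alpha/\delta)d$$

have first coordinates in $[t_\tau-mh/2,\,t_\tau+rh]\subset I$, and heights at most $m\kappa h$.

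Put $v=-\alpha d^t$. Comparing the first two points gives $\alpha\le(1+\beta)|v|+2m\kappa h$. Since $\alpha>8rh$ and $4m\kappa<r$, we obtain $|v|\ge\alpha/2>4rh$. But (7) gives $v\ge-2rh$. Therefore $v\in[\delta\rho h/2,\rho h]$.

The three points are collinear, and the coordinate $e^\top s$ of each is within $m\kappa h$ of $\phi(t)$. Hence

$$|\Delta_\phi(t_k,v)|\le2m\kappa h<rh/2.$$

On the other hand, Lemma 2 gives $|\Delta_{\psi_{j+2}}(t_k,v)|\ge rh$. Since $\psi_{j+1}'$ is Lipschitz with constant $1/(Nh)$,

$$|\Delta_{\psi_{j+1}}(t_k,v)|\le\frac{(v/\delta)^2}{Nh}\le\frac{m^2h}{16N}.$$

By Lemma 3(i), the rest of $\phi$ contributes at most $h/N$. Then (4) gives $|\Delta_\phi(t_k,v)|\ge rh/2$, a contradiction. $\square$

**Lemma 10.** Let $I=[z,z+\ell_j]$ be a cell of level $j$, and put $h=\ell_{j+2}$. Suppose that at time $\tau$ the method is $j$-settled, $a_\tau\le\mu\ell_j$, and

$$z+mh\le b\le t_\tau\le z+0.95\,\ell_j$$

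for a given number $b$. With probability at least $1-\varepsilon$, one of the following holds.

(i) We have $t_k\ge b-mh$ for all $k\ge\tau$.

(ii) There are times $\tau=k_0<k_1<\dots<k_J$ such that $0<t_{k_{i-1}}-t_{k_i}\le mh$ and the method is $(j+1)$-settled at $k_i$, for $1\le i\le J$. Moreover, $t_{k_J}<b$, and $t_k\ge b-mh$ for $\tau\le k\le k_J$.

**Proof.** A *hop* from time $k_i$ consists of waiting until the time $\tau'$ of Lemma 9 and then making $T_1$ more iterations. We start a new hop as long as $t_{k_i}\ge b$. If the wait never ends, (i) holds.

Otherwise Proposition 3 applies at $\tau'$, because $\mu\ell_j=\kappa h/(2K)$. Except with probability $\varepsilon'$, the hop ends $(j+1)$-settled, and so also $j$-settled. It then lowers $t$ by an amount in $[rh/2,mh]$, and $t$ stays at least $t_{k_i}-mh$ throughout.

At most $2N^2/r$ such hops can start. A union bound gives total exceptional probability at most $2N^2\varepsilon'/r=\varepsilon$. $\square$

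An *entry* into a cell $[z,z+\ell_j]$ of level $j$ is a time $\tau$ at which the method is $j$-settled and

$$t_\tau\in[z+\ell_j/2,\ z+3\ell_j/4].$$

The corresponding *exit* $\tau^+$ is the first later time with $t_k\le z+0.3\,\ell_j$. It may be infinite.

We can now prove the main estimate: a cell is unlikely to be crossed unless the floor is large enough in total during the crossing. The recursion in the proof is of the type used for fractal percolation [5].

**Proposition 4.** For every cell of level $j$ and every stopping time $\tau$, on the event that $\tau$ is an entry into that cell,

$$\mathbb P\Big(\tau^+<\infty\ \text{ and }\ \sum_{k=\tau}^{\tau^+-1}a_k^\omega<(\mu\ell_j)^\omega\ \Big|\ \mathcal F_\tau\Big)\le2\varepsilon.$$

**Proof.** Call the crossing *$i$-cheap* if the displayed event holds and $\tau^+-\tau\le i$. We prove by induction on $i$, for all cells and stopping times together, that this has probability at most $2\varepsilon$. Letting $i\to\infty$ then proves the proposition. No crossing is $0$-cheap.

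Assume the claim for $i$. If $a_\tau>\mu\ell_j$, the event is empty. Otherwise apply Lemma 10 with $b=z+\ell_j/3$, noting that $b-mh>z+0.3\,\ell_j$.

Exactly $2M$ children lie in $[z+\ell_j/3,\,z+\ell_j/2]$. List them from right to left as $I_1,\dots,I_{2M}$. Put $\tau_0^+=\tau$. Let $\tau_u$ be the first entry into $I_u$ at or after $\tau_{u-1}^+$, and let $\tau_u^+$ be its exit. These are stopping times.

Suppose that the crossing is $(i+1)$-cheap and that the conclusion of Lemma 10 holds. Alternative (i) is excluded, so (ii) holds with $k_J<\tau^+$. The entry zone of each child has length $\ell_{j+1}/4\ge mh$. Hence the times in (ii) include entries $\hat\tau_1<\dots<\hat\tau_{2M}$ into $I_1,\dots,I_{2M}$.

Put $\hat\tau_{2M+1}=\tau^+$. At time $\hat\tau_{u+1}$ the first coordinate lies to the left of $I_u$. It follows inductively that $\tau_u\le\hat\tau_u$ and $\tau_u^+\le\hat\tau_{u+1}$. The time intervals $[\tau_u,\tau_u^+)$ are therefore nonempty, disjoint, and contained in $[\tau,\tau^+)$. In particular, each has length at most $i$.

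By (4), $M(\mu\ell_{j+1})^\omega\ge(\mu\ell_j)^\omega$. So the sum of $a_k^\omega$ reaches $(\mu\ell_{j+1})^\omega$ on fewer than $M$ of these intervals. At least two children thus have $i$-cheap crossings.

For $u<u'$, the crossing of $I_u$ is complete by time $\tau_{u'}$. Applying the induction hypothesis at $\tau_{u'}$ and then at $\tau_u$, both crossings are $i$-cheap with probability at most $(2\varepsilon)^2$. Altogether, an $(i+1)$-cheap crossing has probability at most

$$\varepsilon+\binom{2M}{2}(2\varepsilon)^2\le\varepsilon+8M^2\varepsilon^2\le2\varepsilon.\qquad\square$$

## 4. Lower Bounds

The statements of this section use the original units. Unless specified otherwise, they hold for every rule in Step 3.

**Proposition 5.** On the valley problem, if $\bar\zeta_k\to0$, then $\{x_k\}$ converges almost surely from every starting point.

**Proof.** We work in units of $R$ and fix $\xi\in(0,1)$. Suppose that $w_k\ge\xi$ and $\tilde\alpha_k\le\xi$, and that $d_k$ lies within $\beta$ of the unit vector $\nu$ pointing to the bottom. For $0<\alpha\le\xi$, the point $x_k+\alpha\nu$ lies in the box, so

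$$g([x_k+\alpha d_k])\le g(x_k)-\alpha+2\beta\alpha.$$

Lemma 5(b) then gives $\alpha_k>\delta\xi$. But $\alpha_k$ and $\tilde\alpha_k$ tend to zero. By conditional Borel–Cantelli, almost surely $w_k\ge\xi$ only finitely often.

Thus $w_k\to0$, and $|t_k|=(g(x_k)-w_k)/\kappa$ converges. Since $t_{k+1}-t_k\to0$, the sequence $t_k$ converges, and so does $s_k$. $\square$

### 4.1. Analysis for the exact case ($\bar\zeta=0$)

**Theorem 2.** Let $n\ge2$, and run DFN-LLA with $\bar\zeta=0$ on a valley problem from any $x_0\ne0$. Almost surely, the iterates converge to a point $\bar x\ne0$. This point is Clarke–Jahn stationary but not limiting stationary.

**Proof.** Convergence follows from Proposition 5. The directions are almost surely dense, so [4, Theorem 1] gives Clarke–Jahn stationarity. By Lemma 3(ii), it remains to show that the event $\mathcal C=\{x_k\to0\}$ has probability zero.

We work in units of $R$. Almost surely no trial point equals the origin, so $x_k\ne0$ for all $k$. We claim that there is $p_2>0$ such that

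$$\mathbb P(\mathcal C\mid\mathcal F_k)\le1-p_2\quad\text{whenever }0<g(x_k)\le\kappa/2.\tag{8}$$

On $\mathcal C$, this condition on $g(x_k)$ eventually holds, while $\mathbb P(\mathcal C\mid\mathcal F_k)\to1$ almost surely by Lévy's zero–one law. Thus (8) proves the theorem.

To prove (8), we first reach a state with

$$0<|t|\le1/2,\qquad w\le\kappa|t|,\qquad\tilde\alpha\le|t|/\beta.\tag{9}$$

The bound $|t|\le1/2$ always holds because $g\le\kappa/2$. By Lemma 5(c), iterations fail until $\tilde\alpha\le4g/\kappa$. If at that time $w\le\kappa|t|$, then (9) holds. Otherwise $\tilde\alpha\le8w/\kappa\le w/\kappa^2$, and Lemma 8 applies.

After any contraction, (5) gives $\tilde\alpha\le|t|/\beta$ and $w/|t|\le8/(1-\delta)$. So either (9) holds, or $w>\kappa|t|\ge\kappa^2\tilde\alpha$ and Lemma 8 applies again. Each further contraction multiplies $w/|t|$ by at most $\lambda$. Hence (9) is reached with probability at least $p_1^{i_*}$, where $i_*$ depends only on $\delta$ and $\kappa$.

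By symmetry, assume that $t>0$ in (9). Choose $j\ge0$ with $0.9\,\ell_{j+1}<t\le0.9\,\ell_j$, and apply Proposition 3 with $h=\ell_{j+2}$. Except with probability $\varepsilon$, the method becomes $j$-settled with $t\in(0.8\,\ell_{j+1},\,0.95\,\ell_j)$.

Next apply Lemma 10 in the cell $[0,\ell_j]$ with $b=\ell_{j+1}/2$. Except with probability $\varepsilon$, either $t_k\ge\ell_{j+1}/4$ from then on, or there is an entry into the cell $[0,\ell_{j+1}]$. Since $a_k=0$, Proposition 4 shows that the first such entry has a finite exit with probability at most $2\varepsilon$.

Thus, after (9) is reached, $t_k$ stays bounded away from zero with probability at least $1-4\varepsilon\ge1/2$. This proves (8) with $p_2=p_1^{i_*}/2$. $\square$

Almost every direction sequence therefore satisfies the density hypothesis of [4, Theorem 1] and violates the stronger conclusion. Since the oracle may be exact, lower-level errors are not the cause.

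### 4.2. Analysis for positive floors

Define the nonempty open set

$$U=\{Rx:\ x=(t,s),\ 0.5<t<0.55,\ w(x)<\kappa\ell_3\}.$$

The minimum of $\bar F$ is zero. Let $T$ be the first iteration with $\bar F(x_T)\le\bar F(x_0)/2$.

**Theorem 3.** Let $n\ge2$, and consider the valley problem with data $(\omega,\eta,S)$. For every floor and every $x_0\in U$,

$$\mathbb P\Big(T<\infty\ \text{ and }\ \sum_{k<T}(\sigma\bar\zeta_k)^{\omega/3}<S\Big)\le\eta.$$

In particular, suppose that $\sum_k(\sigma\bar\zeta_k)^{\omega/3}<S$. Then, with probability at least $1-\eta$, the iterates converge to a point that is not limiting stationary and whose value is at least $\bar F(x_0)/2$.

**Proof.** Since $\tilde\alpha_0/R\le\ell_3$, time $0$ is an entry into the cell $[0,1]$. Also $g(x_0/R)\le0.6\kappa$. At time $T$ the rescaled first coordinate is therefore at most $0.3$, so the exit occurs no later than $T$.

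The first claim now follows from Proposition 4, because $(\mu R)^\omega\ge S$ and $2\varepsilon\le\eta$. The second follows from the first, Proposition 5 and Lemma 3(ii). $\square$

**Corollary 1.** Let $n\ge2$, and use the best-point rule with $\bar\zeta_k=\bar\zeta_0(k+1)^{-q}$, where $0<\bar\zeta_0\le\zeta_0$ and $q>0$. The following are equivalent.

(i) For every problem satisfying Assumptions 1 and 2 and every starting point, almost surely all limit points are limiting stationary.

(ii) $q\le3$.

**Proof.** If $q\le3$, apply Theorem 1. If $q>3$, choose $\omega\in(3/q,1)$ and $S>\sum_k(\sigma\bar\zeta_k)^{\omega/3}$, and apply Theorem 3. $\square$

Finally, we return to the constant floors of [4].

**Theorem 4.** Let $n\ge2$, and run DFN-LLA with a constant floor $\bar\zeta\in(0,\zeta_0]$ on the valley problem with data $(\omega,\eta,S)$.

(i) If $\bar\zeta$ is sufficiently small, then from every starting point the iterates are almost surely eventually constant, at a point within $\alpha_{\min}$ of the minimizer.

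(ii) For every such constant floor and every $x_0\in U$, we have $T\ge S(\sigma\bar\zeta)^{-\omega/3}$ with probability at least $1-\eta$.

(iii) Under the best-point rule, for every $x_0\in U$ we have $\mathbb E[T]=O(\bar\zeta^{-1/3})$ as $\bar\zeta\downarrow0$.

**Proof.** By Proposition 1(ii), there are finitely many successes. So eventually $x_k=\bar x$ and $\tilde\alpha_k=\alpha_{\min}$. Suppose that $\alpha_{\min}\le\alpha_*$, where $\alpha_*$ comes from Lemma 1 with $c=A\kappa/(2R)$. At a point farther than $\alpha_{\min}$ from the origin, each iteration with this step succeeds with probability at least $p_*$. Staying at such a point forever has probability zero, which proves (i).

Part (ii) is Theorem 3 for a constant floor. Part (iii) follows from Proposition 2 and Lemma 3(ii). $\square$

Theorems 2 and 4 show that the method behaves discontinuously at $\bar\zeta=0$. On one and the same problem, the final points approach the minimizer as $\bar\zeta\downarrow0$, whereas the run with $\bar\zeta=0$ almost surely misses it. Parts (ii) and (iii) also show that, in the worst case, extrapolation does not improve the exponent obtained by advancing with steps of length $\alpha_{\min}$.

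## 5. Conclusions

For DFN-LLA with uniform random directions and no external search, Clarke–Jahn stationarity cannot be replaced by limiting stationarity when the tolerance has no floor. This is so even with a linear upper-level objective and a projection at the lower level. A vanishing floor repairs the method when the best trial point is retained. Among power laws, it does so exactly when it decays no faster than $k^{-3}$.

Three cases are not settled here. First, the upper bounds use the best-point rule, and we do not know whether they hold for $x_{k+1}=\tilde x_k$, although the lower bounds cover both rules. Second, Theorems 1 and 3 leave open the floors for which $\sum\bar\zeta_k^{1/3}$ converges but $\sum\bar\zeta_k^{\omega/3}$ diverges for every $\omega<1$. Third, the valley is not semialgebraic and the analysis uses independent directions, so we make no claim about semialgebraic problems or about the Sobol directions used in the experiments of [4].
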